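\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\CE}{\textbf{CE}\xspace}
\newcommand{\CS}{\textbf{CS}\xspace}
\newcommand{\ADD}{\textbf{ADD}\xspace}
\newcommand{\GN}{\textbf{GN}\xspace}
\newcommand{\SC}{\textbf{SC}\xspace}

\begin{document}
\title{The share of outside options that an additive value\\ can guarantee in team markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
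\maketitle

\begin{abstract}
We study markets in which disjoint teams of $k$ players produce worth, each component of the coalition structure is a team or a singleton, and the core is nonempty. An allocation rule guarantees $\rho$ if, in all such markets, it pays every coalition at least $\rho$ times its worth. No component efficient rule that uses only the games within components and the standard outside option claims of Abe (2026) guarantees more than $1/k$. The Aumann-Dr\`{e}ze value, which ignores outside options, already attains this number. Among all component efficient and additive rules, the best guarantee is exactly $(k^2-k+1)/(k^3-2k^2+2k)$, and we construct a rule that attains it. For $k\geq 3$, this bound persists in $k$-sided markets. In two-sided markets, our rule yields Thompson's fair division point, and we show that no other core selection is compatible with additivity and symmetry within components.
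\end{abstract}

\noindent Keywords: additivity; approximate core; assignment game; coalition structure; outside option\\
\noindent JEL Classification: C71, C78

\section{Introduction}\label{SEC_INTRO}

Consider a gloves game with gloves of different qualities. Players $L_1$ and $L_2$ hold left gloves, and $R_0$, $R_1$, and $R_2$ hold right gloves. Player $L_1$ produces a worth of one with either $R_0$ or $R_1$. Player $L_2$ produces $h$ with either $R_1$ or $R_2$. No other pair is productive. The players form the efficient coalition structure
\[
\{\{R_0\},\{L_1,R_1\},\{L_2,R_2\}\}.
\]
Player $L_1$ can replace her partner by the idle player $R_0$ at no loss. Player $R_1$, in contrast, would add nothing to what the three players outside his component produce. One therefore expects a rule that respects outside options to favor $L_1$. Yet, for $h=3$, both the $\chi$-value (Casajus, 2009) and the $\alpha$-value (Abe, 2026) pay $L_1$ and $R_1$ the same amount. For $h=9$, they pay $L_1$ the amounts $0$ and $-1/2$, respectively.

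These values belong to a literature that seeks to correct the indifference of the Aumann-Dr\`{e}ze value (Aumann and Dr\`{e}ze, 1974), or AD-value, to outside options. Wiese (2007) and Casajus (2009) proposed corrections that retain component efficiency, component symmetry, and additivity. Abe (2026) split the correction into two steps. First, each player is assigned a \textit{standard outside option claim}, equal to her Shapley value minus her AD-value. Second, the members of a component pay one another according to these claims. The payments are made in full under the $\alpha$-value, are divided by the size of the component under the $\chi$-value, and are absent under the AD-value. Abe asked whether the standard claims are the right measure and how else they could be aggregated, and he answered both questions with axiomatic characterizations.

We ask how much could be gained by answering these two questions differently. Our yardstick is the fraction of its worth that every coalition is sure to receive. The values above were not designed to select from the core, so we do not insist that the fraction be one. We evaluate it on markets that extend the gloves game to teams of $k$ players with arbitrary nonnegative worths. Each component is a team or a singleton, and the core is nonempty. Thus, some payoff distribution always honors all outside options, and any shortfall is due to the rule.

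We obtain two tight bounds for component efficient rules. If the standard claims are kept, then no method of aggregating them, linear or not, improves on the fraction $1/k$ guaranteed by the AD-value. If the claims may be changed but additivity is kept, then the best fraction is
\begin{equation}\label{EQ_RHO}
\rho_k=\frac{k^2-k+1}{k(k^2-2k+2)}.
\end{equation}
For example, $\rho_2=3/4$, $\rho_3=7/15$, and $\rho_4=13/40$. This fraction is attained by a rule that we call the \textit{$\beta$-value}. It has the form proposed by Abe, with different claims and, for $k\geq3$, a much heavier discount. The bound $\rho_k$ also holds in $k$-sided markets, except for $k=2$, where the $\beta$-value is in the core. The main step toward the bound is to show that an additive, component efficient, and component symmetric rule with nonnegative payoffs must ignore every coalition that breaks up another component. We then construct markets in which the remaining coalitions do not reveal which members of a component should be favored.

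Our markets are partitioning games in the sense of Kaneko and Wooders (1982). They include the assignment games of Shapley and Shubik (1971) and their multi-sided version (Quint, 1991). The yardstick is the multiplicative approximate core of Faigle and Kern (1993). It is mostly applied when the core may be empty, as in the $2/3$-approximation for matching games of Vazirani (2022). Kumabe and Yoshida (2024) are closer to us in that they trade core approximation against a property of the rule, namely Lipschitz continuity. In two-sided markets, the $\beta$-value reduces to a known core allocation, the fair division point of Thompson (1981). N\'{u}\~{n}ez and Rafels (2002) identified this point with the $\tau$-value, Trudeau (2018) related it to the concede-and-divide rule, and van den Brink et al.\ (2021) axiomatized it. Our contribution for two-sided markets is only its uniqueness under additivity. To our knowledge, both bounds are new for every $k\geq 2$.

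Section \ref{SEC_PREL} sets up the model. Section \ref{SEC_STANDARD} treats rules based on the standard claims, and Section \ref{SEC_ADD} treats additive rules. Section \ref{SEC_CONC} collects the guarantees in a table. Section \ref{SEC_PROOFS} contains the proofs, and Section \ref{SEC_INDEP} examines the role of each axiom.

\section{Preliminaries}\label{SEC_PREL}

\subsection{Games with coalition structures}
A \textit{CS-game} is a triple $(N,v,\mP)$, where $N$ is a finite nonempty subset of an infinite set of players, $v:2^N\to\mR$ satisfies $v(\emptyset)=0$, and $\mP$ is a partition of $N$ into \textit{components}. We write $\mP(i)$ for the component of player $i$, $v|_C$ for the restriction of $v$ to the subsets of $C$, and $x(S)=\sum_{i\in S}x_i$. A \textit{CS-value} $f$ assigns a vector $f(N,v,\mP)\in\mR^N$ to every CS-game. The \textit{core} of $(N,v,\mP)$ consists of the vectors $y\in\mR^N$ with $y(C)=v(C)$ for all $C\in\mP$ and $y(S)\geq v(S)$ for all $S\subseteq N$.

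For nonempty $T\subseteq N$, let $u_T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise. Each game has a unique expansion $v=\sum_T\lambda^v_Tu_T$, and its Shapley value is $\Sh_i(N,v)=\sum_{T\ni i}\lambda_T^v/|T|$. The AD-value and the standard outside option claim are
\[
\AD_i(N,v,\mP)=\Sh_i(\mP(i),v|_{\mP(i)}),\qquad \omega^*_i(N,v,\mP)=\Sh_i(N,v)-\AD_i(N,v,\mP).
\]
Following Abe (2026), and omitting the arguments, we write the $\chi$-value and the $\alpha$-value as
\begin{equation}\label{EQ_CHI}
\chi_i=\AD_i+\frac{1}{|\mP(i)|}\sum_{j\in\mP(i)}(\omega_i^*-\omega_j^*),\qquad
\alpha_i=\AD_i+\sum_{j\in\mP(i)}(\omega_i^*-\omega_j^*).
\end{equation}

Players $i$ and $j$ are \textit{symmetric} if $v(S\cup\{i\})=v(S\cup\{j\})$ whenever $i,j\notin S$. Player $i$ is \textit{null} if $v(S\cup\{i\})=v(S)$ for all $S$. The three values above share the following axioms, each of which is imposed on all CS-games.
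\begin{itemize}
\item[] \textbf{Component Efficiency (\CE).} The payoffs in each component $C$ add up to $v(C)$.
\item[] \textbf{Component Symmetry (\CS).} Symmetric players in the same component receive equal payoffs.
\item[] \textbf{Additivity (\ADD).} $f(N,v+v',\mP)=f(N,v,\mP)+f(N,v',\mP)$.
\item[] \textbf{Grand Coalition Null Player (\GN).} Null players receive zero if $\mP=\{N\}$.
\end{itemize}

\subsection{Markets and guarantees}
Fix an integer $k\geq 2$. A \textit{team} is a set of exactly $k$ players. A \textit{packing} of $S$ is a possibly empty family of pairwise disjoint teams contained in $S$. A game $v$ is a \textit{$k$-market} if the teams have nonnegative weights such that $v(S)$ is the largest total weight of a packing of $S$. The weight of a team $E$ is then $v(E)$. Such a game is monotone and superadditive, and $\lambda^v_T=0$ for $|T|<k$. We use two domains.
\begin{itemize}
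\item $\mM_k$ is the set of CS-games $(N,v,\mP)$ such that $v$ is a $k$-market, every component is a team or a singleton, and the core is nonempty.
\item $\mA_k\subseteq\mM_k$ is the subset of \textit{$k$-sided} markets. In these, the players can be divided into $k$ sides so that every team that has positive weight or is a component is a \textit{transversal}, that is, has one member on each side.
\end{itemize}
The sides are not an argument of a CS-value. The domain $\mA_2$ consists of the assignment games together with an optimal matching.

Let $\rho\geq 0$. A CS-value $f$ \textit{guarantees $\rho$} on a domain if, for every $(N,v,\mP)$ in the domain,
\[
\sum_{i\in S}f_i(N,v,\mP)\geq\rho\, v(S)\quad\text{for every }S\subseteq N.
\]
Guaranteeing $0$ means that payoffs are nonnegative. Under \CE, guaranteeing $1$ means selecting from the core.

Two observations will be used repeatedly. First, if $x\geq 0$ and $x(E)\geq\rho v(E)$ for every team $E$, then $x(S)\geq \rho v(S)$ for every $S$, by summing over an optimal packing of $S$. Second, let $y$ be in the core of $(N,v,\mP)\in\mM_k$. Then $y\geq0$, and every union $Q$ of components satisfies
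\begin{equation}\label{EQ_UNION}
v(Q)=y(Q)=\sum_{C\in\mP,\ C\subseteq Q}v(C),
\end{equation}
because the sum is at most $v(Q)$ by superadditivity and equals $y(Q)\geq v(Q)$.

\section{The limit of standard outside option claims}\label{SEC_STANDARD}

The following property says that a CS-value learns about interactions between components only through the standard claims.
\begin{itemize}
\item[] \textbf{Standard Claims Only (\SC).} If $v|_C=v'|_C$ for every $C\in\mP$ and $\omega^*(N,v,\mP)=\omega^*(N,v',\mP)$, then $f(N,v,\mP)=f(N,v',\mP)$.
\end{itemize}
The AD-value, the $\chi$-value, and the $\alpha$-value satisfy \SC. The property also admits rules that are nonlinear, discontinuous, or asymmetric, and rules that consult the claims of players in other components.

\begin{proposition}\label{PROP_STANDARD}
Let $k\geq 2$.
\begin{itemize}
\item[i.] If a CS-value satisfies \CE and \SC and guarantees $\rho$ on $\mA_k$, then $\rho\leq 1/k$.
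\item[ii.] The AD-value guarantees $1/k$ on $\mM_k$.
\item[iii.] Neither the $\chi$-value nor the $\alpha$-value guarantees any $\rho\geq0$ on $\mA_k$.
\end{itemize}
\end{proposition}

In the worst case, therefore, one cannot do better with the standard claims than to discard them. The opening example shows why. The standard claim credits $R_1$ for his link with $L_2$, although using this link would destroy as much worth as it creates. For $h=3$, this credit exactly offsets the credit that $L_1$ receives for her link with $R_0$.

\section{The limit of additive CS-values}\label{SEC_ADD}

\subsection{The $\beta$-value}
We measure a player's outside option by what she would add if she alone joined all players outside her component. Define the \textit{marginal outside option claim}
\[
\omega^\circ_i(N,v,\mP)=v\big((N\setminus\mP(i))\cup\{i\}\big)-v\big(N\setminus\mP(i)\big)-v(\{i\}).
\]
The \textit{$\beta$-value} is given, for every CS-game, by
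\begin{equation}\label{EQ_BETA}
\beta_i=\AD_i+\gamma_{|\mP(i)|}\sum_{j\in\mP(i)}(\omega^\circ_i-\omega^\circ_j),
\qquad
\gamma_k=\begin{cases}
1/2&\text{if }k\leq 2,\\[2pt]
\dfrac{1}{k(k^2-2k+2)}&\text{if }k\geq3.
\end{cases}
\end{equation}
In the opening example, the marginal claims of $L_1$ and $R_1$ are $1$ and $0$ for every $h\geq0$, and so are their payoffs.

\begin{proposition}\label{PROP_BETA}
The $\beta$-value satisfies \CE, \CS, \ADD, and \GN. It guarantees $\rho_k$ on $\mM_k$ for every $k\geq2$, and it guarantees $1$ on $\mA_2$.
\end{proposition}

\begin{remark}\label{REM_THOMPSON}
The statement about $\mA_2$ follows from known results. In an assignment game, the largest core payoff of player $i$ is $v(N)-v(N\setminus\{i\})$ (Demange, 1982; Leonard, 1983). Hence, for a matched pair $\{i,j\}$, the core payoffs of $i$ range from $\omega_i^\circ$ to $v(\{i,j\})-\omega^\circ_j$. The $\beta$-value selects the midpoint, which is Thompson's fair division point. The marginal claim thus carries the minimum core payoff of assignment games over to arbitrary CS-games.
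\end{remark}

\subsection{What an additive CS-value can observe}
Fix a component $C$. For $S\subseteq N$, let $Q_S$ be the union of the components other than $C$ that are contained in $S$. Define a game $v^C$ on $N$ by
\[
v^C(S)=v\big((S\cap C)\cup Q_S\big)-v(Q_S).
\]
This game records what members of $C$ add to unions of intact components. These are the coalitions that enter the value of Owen (1977). There the restriction to them is part of the definition, whereas here it follows from nonnegativity.

\begin{proposition}\label{PROP_REDUCE}
Let $k\geq2$, and let $f$ satisfy \CE, \CS, and \ADD and assign nonnegative payoffs on $\mA_k$. Then, for every $(N,v,\mP)\in\mM_k$, $C\in\mP$, and $i\in C$,
\[
f_i(N,v,\mP)=f_i(N,v^C,\mP).
\]
\end{proposition}

\subsection{Optimality of the $\beta$-value}
Our main result states that the guarantees of Proposition \ref{PROP_BETA} cannot be improved. It requires no symmetry, null player, or continuity assumption.

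\begin{proposition}\label{PROP_BOUND}
Let $f$ satisfy \CE and \ADD.
\begin{itemize}
\item[i.] If $f$ guarantees $\rho$ on $\mM_2$, then $\rho\leq\rho_2=3/4$.
\item[ii.] If $k\geq3$ and $f$ guarantees $\rho$ on $\mA_k$, then $\rho\leq\rho_k$.
\end{itemize}
\end{proposition}

The characterizations of Wiese (2007), Casajus (2009), and Abe (2026) all combine \CE, \CS, and \ADD with further axioms that govern outside options. Proposition \ref{PROP_BOUND} applies however those further axioms are chosen. Since $1/k<\rho_k<1/(k-1)$, the relative improvement over the AD-value that such an axiom can bring vanishes as teams grow.

The last two results concern uniqueness. For $k\geq3$, the discount in (\ref{EQ_BETA}) is of order $k^{-3}$, compared with $1/k$ for the $\chi$-value and $1$ for the $\alpha$-value. No other discount on the marginal claims is optimal.

\begin{proposition}\label{PROP_DISCOUNT}
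Let $k\geq3$. If $\gamma_k$ in (\ref{EQ_BETA}) is replaced by any other real number, then the resulting CS-value does not guarantee $\rho_k$ on $\mA_k$.
\end{proposition}

For pairs, the functional form need not be assumed.

\begin{proposition}\label{PROP_UNIQUE}
Let $f$ satisfy \CE, \CS, and \ADD. Then $f$ guarantees $1$ on $\mA_2$ if and only if $f=\beta$ on $\mM_2$.
\end{proposition}

Since $\gamma_2=1/2$, the $\chi$-value has the right discount for two-sided markets. Its failure there comes entirely from the claims.

\section{Conclusion}\label{SEC_CONC}

For team markets with a nonempty core and component efficient rules, we have shown the following.
\begin{enumerate}
\item No aggregation of the standard outside option claims has a better guarantee than the AD-value.
\item The best guarantee of an additive rule on $\mM_k$ is $\rho_k$, and the $\beta$-value attains it for all $k$ simultaneously.
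\item Restricting attention to $k$-sided markets raises this guarantee only for $k=2$. In that case, the fair division point is the only core selection compatible with \CS and \ADD.
\end{enumerate}
Table \ref{TABLE} lists the largest guarantees. The entry ``none'' means that payoffs can be negative.

\begin{table}[htbp]
\centering
\caption{Largest guarantees}\label{TABLE}
\begin{tabular}{lccc}
& $\mA_2$ & $\mM_2$ & $\mA_k$ and $\mM_k$, $k\geq3$\\
\hline
$\chi$, $\alpha$ & none & none & none\\
$\AD$ (best under \CE and \SC) & $1/2$ & $1/2$ & $1/k$\\
$\beta$ (best under \CE and \ADD) & $1$ & $3/4$ & $\rho_k$\\
Core selections (best under \CE) & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{SEC_PROOFS}

When $N$ and $\mP$ are fixed, we write $f(v)$ for $f(N,v,\mP)$. In each construction, teams whose weight is not specified have weight zero.

\subsection*{Proof of Proposition \ref{PROP_STANDARD}}
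\begin{proof}
Let $N$ be the disjoint union of $\{p,q\}$ and three sets $A$, $J$, and $B$ of size $k-1$. Put
\[
E_1=A\cup\{p\},\qquad E_2=\{p\}\cup J,\qquad E_3=J\cup\{q\},\qquad E_4=\{q\}\cup B.
\]
For $h\geq0$, let $v_h$ be the $k$-market in which these teams have weights $1$, $1$, $h$, and $h$. Let $\mP$ consist of $E_2$, $E_4$, and the singletons in $A$. The vector that pays $1$ to $p$, $h$ to $q$, and $0$ to the others is in the core. Placing $p$ and $q$ on side $1$, and spreading each of $A$, $J$, and $B$ over the other sides, shows that $(N,v_h,\mP)\in\mA_k$.

Since $E_1$ is disjoint from $E_3$ and $E_4$, which intersect each other,
\[
v_h=u_{E_1}+h(u_{E_3}+u_{E_4}-u_{E_3\cup E_4})+v',
\]
where $v'(S)=0$ unless $E_2\subseteq S$. The members of $E_2$ are symmetric in $v'$. Hence, for every $j\in J$,
\[
\Sh_p(N,v_h)-\Sh_j(N,v_h)=\frac1k-h\left(\frac1k-\frac1{2k-1}\right)=:\Delta(h).
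\]
The AD-value pays $1/k$ to each member of $E_2$, so $\omega_p^*-\omega_j^*=\Delta(h)$ as well.

(i) Let $h=(2k-1)/(k-1)$, so that $\Delta(h)=0$. For $i\in E_2$, let $v^i$ be obtained from $v_h$ by interchanging $p$ and $i$. These $k$ games have the same restrictions to the components and the same Shapley value, and $(N,v^i,\mP)\in\mA_k$. By \SC, they have the same payoff vector $x$. By \CE, $x(A)=0$ and $x(E_2)=1$. The guarantee in $v^i$ gives $x_i=x(A\cup\{i\})\geq\rho$. Summing over $i\in E_2$ yields $1\geq k\rho$.

(ii) On $\mM_k$, we have $\AD_i=v(\mP(i))/k$. For a core element $y$, this is at least $y_i/k$. Hence, every coalition $S$ receives at least $y(S)/k\geq v(S)/k$.

(iii) By (\ref{EQ_CHI}), $\chi_p(v_h)=1/k+(k-1)\Delta(h)/k$ and $\alpha_p(v_h)=1/k+(k-1)\Delta(h)$. Both tend to $-\infty$ as $h$ grows.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_BETA}}
\begin{proof}
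The transfers in (\ref{EQ_BETA}) sum to zero in each component. The claims $\omega^\circ$ are linear in $v$, are equal for symmetric members of a component, and vanish if $\mP=\{N\}$. Thus, $\beta$ inherits the four axioms from the AD-value.

Let $(N,v,\mP)\in\mM_k$, and fix a core element $y$. Write $x=\beta(N,v,\mP)$, $a=\omega^\circ(N,v,\mP)$, and $\tau=k\gamma_k\leq1$. Monotonicity gives $a_i\geq0$. The core inequality for $(N\setminus\mP(i))\cup\{i\}$ and (\ref{EQ_UNION}) give $a_i\leq y_i$. For $i\in C\in\mP$,
\begin{equation}\label{EQ_X}
kx_i=v(C)+\tau\big(ka_i-a(C)\big),
\end{equation}
where both sides vanish if $C$ is a singleton. Since $a(C)\leq y(C)=v(C)$, we have $x\geq0$. It remains to check the guarantee for teams.

\medskip\noindent\textit{Case $k\geq3$.}
Here $1-\tau=\tau(k-1)^2$ and $k\rho_k=1+\tau(k-1)$. Let $E$ be a team, let $Q$ be the union of the components that meet $E$, and put $\sigma=v(Q)-v(E)$. By (\ref{EQ_UNION}), $\sigma\geq y(Q\setminus E)\geq0$. We claim that every component $C\subseteq Q$ satisfies
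\begin{equation}\label{EQ_LOCAL}
k\,x(C\cap E)\geq v(C)-\tau y(C\setminus E)+\tau(k-1)\big(v(C)-\sigma\big).
\end{equation}
Let $r=|C\cap E|$. From (\ref{EQ_X}) and $a\leq y$,
\[
k\,x(C\cap E)\geq r\big(v(C)-\tau y(C\setminus E)\big)+\tau(k-r)\,a(C\cap E).
\]
If $C\cap E=\{i\}$, then $(N\setminus C)\cup\{i\}$ contains the disjoint sets $E$ and $N\setminus Q$. Hence,
\[
a_i\geq v(E)+v(N\setminus Q)-v(N\setminus C)=v(C)-\sigma,
\]
which gives (\ref{EQ_LOCAL}). If $r\geq2$, then (\ref{EQ_LOCAL}) follows from
\[
v(C)-\tau y(C\setminus E)\geq(1-\tau)v(C)\geq\tau(k-1)v(C)\geq0.
\]
At most $k$ components meet $E$. Summing (\ref{EQ_LOCAL}) over them and substituting $v(Q)=v(E)+\sigma$, we obtain
\begin{align*}
k\,x(E)&\geq v(Q)-\tau\sigma+\tau(k-1)\big(v(Q)-k\sigma\big)\\
&=\big(1+\tau(k-1)\big)v(E)+\big(1-\tau-\tau(k-1)^2\big)\sigma=k\rho_k\,v(E).
\end{align*}

\medskip\noindent\textit{Case $k=2$.}
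Give each singleton a new null partner, placed on the opposite side if the market is two-sided. This preserves the domain and changes neither $a$ nor $x$ for the original players. We may therefore assume that each player $i$ has a partner $i'$ with $\mP(i)=\{i,i'\}$. Put
\[
\delta_i=y_i-a_i=y(N\setminus\{i'\})-v(N\setminus\{i'\}),\qquad e(p,q)=y_p+y_q-v(\{p,q\}).
\]
These numbers are nonnegative, and (\ref{EQ_X}) becomes $x_i=y_i+(\delta_{i'}-\delta_i)/2$.

A \textit{chain from $i$} is a sequence $(i_0,\dots,i_m)$ of players in distinct components, with $i_0=i$ and $m\geq0$. Its \textit{links} are the pairs $\{i_{t-1},i_t'\}$, and its \textit{cost} is
\[
\sum_{t=1}^m e(i_{t-1},i_t')+y_{i_m}.
\]
We show that $\delta_i$ is the least cost of a chain from $i$. For a packing $\mu$ of $N\setminus\{i'\}$, the difference between $y(N\setminus\{i'\})$ and the weight of $\mu$ is the sum of $e$ over the pairs in $\mu$ plus the sum of $y$ over the uncovered players of $N\setminus\{i'\}$. The minimum of this difference is $\delta_i$. The links of a chain, together with the components that it does not visit, form a packing for which the difference equals the cost. Conversely, given $\mu$, start at $i'$ and follow pairs of $\mP$ and of $\mu$ alternately. Since $\mu$ does not cover $i'$, this traces a simple path $i',i_0,i_1',i_1,\dots,i_m$ that ends at an uncovered player. The cost of $(i_0,\dots,i_m)$ consists of some of the nonnegative terms of the difference.

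Now take $i$ and $j$ in different components, since \CE covers the other teams. Put $w=v(\{i,j\})$ and $e=e(i,j)$. Then
\begin{equation}\label{EQ_PAIR}
x_i+x_j=w+e-\tfrac12(\delta_i+\delta_j-\delta_{i'}-\delta_{j'}).
\end{equation}
Among the cheapest chains from $j'$, let $(i_0,\dots,i_m)$ be a shortest one. There are three possibilities.
\begin{itemize}
\item[(a)] It contains neither $i$ nor $i'$. Prefixing $i$ gives $\delta_i\leq\delta_{j'}+e$.
\item[(b)] It contains $i$. Its tail from $i$ gives $\delta_i\leq\delta_{j'}$.
\item[(c)] It contains $i'$, say $i_t=i'$. The chain $(i_t',\dots,i_0')$ from $i$ has the same links as $(i_0,\dots,i_t)$ and ends at $j$, so $\delta_i\leq\delta_{j'}+y_j$. Also, $\delta_i\leq y_i$. Since $y_i+y_j=w+e$, we get $\delta_i\leq\delta_{j'}+(w+e)/2$. Moreover, the chain $(j,i_t,\dots,i_m)$ gives $\delta_j\leq\delta_{j'}+e$.
\end{itemize}
In all three cases, $\delta_i\leq\delta_{j'}+e+w/2$. Interchanging $i$ and $j$ gives $\delta_j\leq\delta_{i'}+e+w/2$. Assume without loss of generality that $\delta_{j'}\leq\delta_{i'}$. The term $w/2$ can then be dropped from the first inequality in cases (a) and (b), and from the second in case (c). Therefore, $\delta_i+\delta_j-\delta_{i'}-\delta_{j'}\leq2e+w/2$, and (\ref{EQ_PAIR}) yields $x_i+x_j\geq3w/4$.

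Finally, let the market be two-sided and $w>0$. Every link $\{i_{t-1},i_t'\}$ of the chosen chain has positive weight, since otherwise stopping at $i_{t-1}$ would cost no more. Hence, all players in the chain are on the side of $j'$, whereas $i'$ is on the side of $j$. This excludes (c), so $\delta_i\leq\delta_{j'}+e$. In the same way, $\delta_j\leq\delta_{i'}+e$. By (\ref{EQ_PAIR}), $x_i+x_j\geq w$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_REDUCE}}
\begin{proof}
Fix $N$, $\mP$, and $i\in C\in\mP$. We first show that, for every $\lambda\in\mR$, every $T\subseteq N$ with $|T|\geq k$, and every component $D\neq C$ that meets $T$,
\begin{equation}\label{EQ_SAT}
f_i(\lambda u_T)=f_i(\lambda u_{T\cup D}).
\end{equation}
This is trivial if $D\subseteq T$. If $C\subseteq T$, then in both games the members of $C$ are symmetric and $C$ has worth zero, so both sides vanish by \CE and \CS. Assume that neither $C$ nor $D$ is contained in $T$. In particular, $|D|=k$. By \ADD, we may also assume $\lambda>0$.

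Let $\mH$ be the set of $k$-member components contained in $T$. Choose $d\in T\cap D$ and a team $E_0$ with $d\in E_0\subseteq T$. We assign sides as follows. Place $d$ on side $1$ and the other members of $E_0$ on sides $2,\dots,k$. In each $k$-member component other than $D$, place on side $1$ a member outside $E_0$, choosing her outside $T$ if possible. Complete the assignment so that each $k$-member component is a transversal, and place the remaining singletons on side $2$. The players of $T$ on side $1$ are then $d$ and one member of each component in $\mH$.

Let $\mF$ be the set of transversals $E$ with $d\in E\subseteq T$, and let $T'$ be their union. Since $E_0\in\mF$, the set $T'$ consists of $d$ and all players of $T$ who are not on side $1$. Thus, every $K\in\mH$ meets $T'$, and $T=T'\cup\bigcup_{K\in\mH}K$.

For $\mG\subseteq\mF$ and $\mI\subseteq\mH$, let $v_{\mG,\mI}$ be the $k$-market with weight one on the teams in $\{D\}\cup\mG\cup\mI$. Paying one to $d$ and to the side-$1$ member of each $K\in\mI$, and zero to the others, gives a core element. Hence, $(N,\lambda v_{\mG,\mI},\mP)\in\mA_k$. Since $C$ has worth zero, \CE and nonnegativity imply
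\begin{equation}\label{EQ_ZERO}
f_i(\lambda v_{\mG,\mI})=0.
\end{equation}

All teams in $\{D\}\cup\mG$ contain $d$, so a packing contains at most one of them. The worth of $S$ is therefore the number of members of $\mI$ contained in $S$, plus one if $S$ contains a team in $\{D\}\cup\mG$ that is disjoint from all those members. With products taken pointwise, this reads
\[
v_{\mG,\mI}=\sum_{K\in\mI}u_K+1-(1-u_D)\prod_{E\in\mG}(1-b_{E,\mI}),
\qquad
b_{E,\mI}=u_E\prod_{K\in\mI,\ K\cap E\neq\emptyset}(1-u_K).
\]
We apply the identity $\sum_{Y\subseteq Z}(-1)^{|Y|}\prod_{z\in Y}(1-c_z)=\prod_{z\in Z}c_z$ twice. Because $\mF\neq\emptyset$, the terms that do not depend on $\mG$ cancel, and
\[
\sum_{\mG\subseteq\mF}(-1)^{|\mG|+1}v_{\mG,\mI}=(1-u_D)\prod_{E\in\mF}b_{E,\mI}=(1-u_D)\,u_{T'}\prod_{K\in\mI}(1-u_K).
\]
Consequently,
\[
\sum_{\mI\subseteq\mH}\ \sum_{\mG\subseteq\mF}(-1)^{|\mI|+|\mG|+1}v_{\mG,\mI}=(1-u_D)\,u_{T'}\prod_{K\in\mH}u_K=u_T-u_{T\cup D}.
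\]
Now (\ref{EQ_SAT}) follows from (\ref{EQ_ZERO}) and \ADD.

Let $(N,v,\mP)\in\mM_k$. For $|T|\geq k$, let $\overline T$ be the union of $T$ and the components other than $C$ that meet $T$. Put $\overline v=\sum_{|T|\geq k}\lambda_T^vu_{\overline T}$. Repeated use of (\ref{EQ_SAT}) gives $f_i(v)=f_i(\overline v)$. Since $u_{\overline T}(S)=u_T((S\cap C)\cup Q_S)$, we have $\overline v(S)=v((S\cap C)\cup Q_S)$. By (\ref{EQ_UNION}),
\[
\overline v=v^C+\sum_{D\in\mP\setminus\{C\}}v(D)u_D.
\]
Each $(N,v(D)u_D,\mP)$ belongs to $\mA_k$ and gives $C$ worth zero, so $f_i(v(D)u_D)=0$. Hence, $f_i(v)=f_i(v^C)$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_BOUND}}
\begin{proof}
\textit{Symmetrization.} Given $N$ and $\mP$, let $H$ be the group of permutations of $N$ that map components onto components. For $\pi\in H$, put $(\pi v)(S)=v(\pi^{-1}(S))$. The CS-value that pays
\[
\frac1{|H|}\sum_{\pi\in H}f_{\pi(i)}(N,\pi v,\mP)
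\]
to player $i$ satisfies \CE and \ADD. It retains the guarantee of $f$, because the domains are invariant under $H$. Replacing $f$ by this average, we may assume that $f_{\pi(i)}(\pi v)=f_i(v)$ for all $\pi\in H$. This implies \CS, so Proposition \ref{PROP_REDUCE} applies.

Call a component $C$ \textit{homogeneous} if, for all $i,j\in C$, some $\pi\in H$ satisfies $\pi(i)=j$ and $\pi(v^C)=v^C$. For a homogeneous component of a game in $\mM_k$, Proposition \ref{PROP_REDUCE} and \CE give
\begin{equation}\label{EQ_HOM}
f_i(v)=v(C)/|C|\quad\text{for every }i\in C.
\end{equation}

\medskip
(i) Let $\mP=\{\{1,2\},\{3,4\}\}$. Give weight $2$ to $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, and weight $1$ to $\{3,4\}$. The vector $(1,1,1,0)$ is in the core. Players $1$ and $2$ are symmetric, and $v^{\{3,4\}}=u_{\{3,4\}}$. Thus, both components are homogeneous. By (\ref{EQ_HOM}), the team $\{1,3\}$ receives $3/2$, while its worth is $2$. Hence, $\rho\leq3/4$.

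\medskip
(ii) \textit{The market.} Let $k\geq3$, $0<\varepsilon\leq1/(k(k-1))$, and $\eta=1-k(k-1)\varepsilon\geq0$. We construct a $k$-sided market with $k^2$ components, all of which are transversals.

Start with components $C_1,\dots,C_k$, indexed modulo $k$. The member $\ell_r$ of $C_r$ on side $r$ is its \textit{leader}, and the other members are \textit{followers}. The leaders form a transversal $E^*=\{\ell_1,\dots,\ell_k\}$. For each follower $j$, add a component $D_j$. Let $z_j$ be its member on the side of $j$, and call its other $k-1$ members \textit{heavy}. For each $r$ and each follower $j\in C_r$, put
\[
B_r=\bigcup_{t\notin\{r,r+1\}}C_t,\qquad W_j=\{j\}\cup B_r\cup(D_j\setminus\{z_j\}).
\]
The set $W_j$ has $k-1$ players on each side. Partition it into a family $\mF_j$ of $k-1$ transversals, each with exactly one heavy player. To do so, put the heavy players in different teams, and then distribute the other players of each side over the teams that still lack that side.

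Define $y\in\mR^N$ by
\[
y_{\ell_r}=1-(k-1)\varepsilon,\qquad y_j=\varepsilon\ \text{ for followers},\qquad y_{z_j}=0,\qquad y_p=2\ \text{ for heavy players}.
\]
Give weight $y(E)$ to each team $E$ that is a component, is $E^*$, or belongs to some $\mF_j$. Call these teams \textit{listed}. Then $y$ is in the core of the resulting market, and $(N,v,\mP)\in\mA_k$. Moreover,
\[
v(C_r)=1,\qquad v(E^*)=k-1+\eta.
\]

We call $\{E^*\}$ and the families $\mF_j$ the \textit{options}. No packing contains two options, because distinct options share no team and the sets that they cover intersect. Indeed, let $j\in C_t$ be a follower. The set $B_t$ is nonempty, so $W_j$ meets $E^*$, and it meets $W_{j'}$ for every other follower $j'\in C_t$. If $j'\in B_t$, then $j'\in W_j\cap W_{j'}$. If $j'\in C_{t+1}$, then $j\in B_{t+1}\subseteq W_{j'}$, since $k\geq3$.

\medskip\noindent\textit{The game $v^{C_r}$.}
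Fix $r$. For $i\in C_r$, define a component $L_i$ and a number $g_i$ by
\[
(L_i,g_i)=\begin{cases}(C_{r+1},\eta)&\text{if }i=\ell_r,\\ (D_i,\varepsilon)&\text{otherwise.}\end{cases}
\]
We claim that, for every $R\subsetneq C_r$ and every union $Q$ of components other than $C_r$,
\begin{equation}\label{EQ_GAIN}
v(R\cup Q)-v(Q)=\max\big(\{0\}\cup\{g_i\mid i\in R,\ B_r\cup L_i\subseteq Q\}\big).
\end{equation}

To prove ``$\geq$'', start from the packing of $Q$ by its components, whose weight is $v(Q)=y(Q)$. Let $i\in R$ and $B_r\cup L_i\subseteq Q$. If $i=\ell_r$, replacing the components in $B_r\cup L_i$ by $E^*$ gains $\eta$. If $i$ is a follower, replacing them by $\mF_i$ gains $y_i-y_{z_i}=\varepsilon$.

To prove ``$\leq$'', let $\mu$ be an optimal packing of $R\cup Q$ that uses only listed teams. Its weight is the sum of $y$ over the covered players. It covers every heavy player in $Q$, since otherwise its weight would be at most $y(Q)+y(R)-2<v(Q)$. A heavy member of $D_j$ belongs to just two listed teams, namely $D_j$ and one team of $\mF_j$. If $\mu$ contains a team of $\mF_j$, then $D_j\subseteq Q$ and $D_j\notin\mu$, so $\mu$ contains all of $\mF_j$. Hence, $\mu$ consists of components and at most one option. Since $R\neq C_r$, every component contained in $R\cup Q$ is contained in $Q$. Three cases remain.
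\begin{itemize}
\item If $\mu$ contains no option, its weight is at most $y(Q)$.
\item If $E^*\in\mu$, then $\ell_r\in R$ and $B_r\cup C_{r+1}\subseteq Q$. None of the $k-1$ components in $B_r\cup C_{r+1}$ belongs to $\mu$. The weight is thus at most $y(Q)-(k-1)+v(E^*)=y(Q)+\eta$.
\item If $\mF_j\subseteq\mu$ with $j\in C_t$, then $B_t\cup D_j\subseteq Q$, so $j$ is the only covered player who may lie outside $Q$. If $j\in Q$, the weight is at most $y(Q)$. Otherwise, $j\in R$ and $t=r$, and the weight is at most $y(Q)+\varepsilon$.
\end{itemize}
This proves (\ref{EQ_GAIN}).

\medskip\noindent\textit{The bound.}
Choose $\varepsilon=1/(k^2-k+1)$, so that $\eta=\varepsilon$. By (\ref{EQ_UNION}) and (\ref{EQ_GAIN}),
\[
v^{C_r}(S)=\begin{cases}
1&\text{if }C_r\subseteq S,\\
\varepsilon&\text{if }C_r\not\subseteq S\text{ and }\{i\}\cup L_i\cup B_r\subseteq S\text{ for some }i\in C_r,\\
0&\text{otherwise.}
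\end{cases}
\]
The components $L_i$, $i\in C_r$, are distinct and are disjoint from $C_r\cup B_r$. For $i,j\in C_r$, take a permutation that interchanges $i$ with $j$ and $L_i$ with $L_j$ and fixes all other players. It belongs to $H$ and leaves $v^{C_r}$ unchanged. Thus, every $C_r$ is homogeneous. By (\ref{EQ_HOM}), each leader receives $1/k$, and $E^*$ receives $1$. Therefore,
\[
\rho\leq\frac1{v(E^*)}=\frac{1}{k-1+\varepsilon}=\frac{k^2-k+1}{k^3-2k^2+2k}=\rho_k.\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_DISCOUNT}}
\begin{proof}
Suppose that the value with $\gamma$ in place of $\gamma_k$ guarantees $\rho_k$ on $\mA_k$. By (\ref{EQ_RHO}),
\[
\rho_k=\frac1k+(k-1)\gamma_k\qquad\text{and}\qquad(k-1)\rho_k=1-\gamma_k.
\]
In the market $v_0$ from the proof of Proposition \ref{PROP_STANDARD}, player $p$ has marginal claim $1$, and the members of $J$ have marginal claim $0$. The team $E_1$ has worth $1$ and receives $1/k+(k-1)\gamma$. Hence, $\gamma\geq\gamma_k$.

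In the market from the proof of Proposition \ref{PROP_BOUND}(ii), choose $\varepsilon=1/(k(k-1))$, so that $\eta=0$. By (\ref{EQ_GAIN}), leaders have marginal claim $0$, and followers have marginal claim $\varepsilon$. The team $E^*$ has worth $k-1$ and receives $1-k(k-1)\varepsilon\gamma=1-\gamma$. Hence, $\gamma\leq\gamma_k$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_UNIQUE}}
\begin{proof}
Sufficiency follows from Proposition \ref{PROP_BETA}. For necessity, let $f$ guarantee $1$ on $\mA_2$, and put $\varphi=f-\beta$. Fix $N$, a partition $\mP$ into pairs and singletons, and $i\in C\in\mP$. By \ADD, it suffices to prove $\varphi_i(\lambda u_T)=0$ for $\lambda>0$ and $|T|\geq2$.

If $C\subseteq T$ or $C\cap T=\emptyset$, this follows from \CE and \CS. Otherwise, $C=\{d,d'\}$ and $C\cap T=\{d\}$. Both $f$ and $\beta$ satisfy (\ref{EQ_SAT}), so we may assume that $T$ has exactly one member in each component that it meets.

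For $L\subseteq T\setminus\{d\}$, let $v_L$ be the $2$-market with weight one on the teams $\{d,j\}$, $j\in L\cup\{d'\}$. The players in $L\cup\{d'\}$ belong to distinct components and can be placed on the same side. The vector that pays $\lambda$ to $d$ and zero to the others is in the core of $(N,\lambda v_L,\mP)$, so this CS-game belongs to $\mA_2$.

If $L\neq\emptyset$, this vector is the only core element, because the players outside $C$ must receive zero. Hence, $\varphi(\lambda v_L)=0$. For $v_\emptyset=u_C$, the same equality follows from \CE and \CS. Since $1-v_L=(1-u_C)\prod_{j\in L}(1-u_{\{d,j\}})$, we have
\[
\sum_{L\subseteq T\setminus\{d\}}(-1)^{|L|+1}v_L=u_T-u_{T\cup C}.
\]
Thus, $\varphi_i(\lambda u_T)=\varphi_i(\lambda u_{T\cup C})=0$.
\end{proof}

\section{Independence of Axioms}\label{SEC_INDEP}

\subsection{Axioms of Propositions \ref{PROP_STANDARD}(i) and \ref{PROP_BOUND}}
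\begin{itemize}
\item Without \CE. Pay $\sum_{C\in\mP}v(C)$ to every player. This rule satisfies \CS, \ADD, and \SC, and it guarantees $1$ on $\mM_k$ by (\ref{EQ_UNION}).
\item Without \ADD. Select the core element of least Euclidean norm if the core is nonempty, and the AD-value otherwise. This rule satisfies \CE and \CS and guarantees $1$ on $\mM_k$.
\item Without \SC. The $\beta$-value satisfies \CE and guarantees $\rho_k>1/k$ on $\mM_k$.
\end{itemize}

\subsection{Axioms of Proposition \ref{PROP_UNIQUE}}
Each rule below guarantees $1$ on $\mA_2$, satisfies the other two axioms, and differs from $\beta$ on $\mA_2$.
\begin{itemize}
\item Without \CE. Take the first rule above.
\item Without \ADD. Take the second rule above. If $\mP=\{\{1,2\},\{3\}\}$ and the teams $\{1,2\}$ and $\{1,3\}$ have weights $2$ and $1$, it selects $(1,1,0)$, whereas $\beta$ selects $(3/2,1/2,0)$.
\item Without \CS. Fix two players $p$ and $q$. If $N=\{p,q\}$ and $\mP=\{N\}$, pay $v(\{p\})$ to $p$ and $v(N)-v(\{p\})$ to $q$. In all other CS-games, use $\beta$.
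\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.
\item Aumann, R. J., and Dr\`{e}ze, J. H. (1974). Cooperative games with coalition structures. \textit{International Journal of Game Theory}, 3, 217--237.
\item van den Brink, R., N\'{u}\~{n}ez, M., and Robles, F. (2021). Valuation monotonicity, fairness and stability in assignment problems. \textit{Journal of Economic Theory}, 195, 105277.
\item Casajus, A. (2009). Outside options, component efficiency, and stability. \textit{Games and Economic Behavior}, 65, 49--61.
\item Demange, G. (1982). Strategyproofness in the assignment market game. Working paper, \'{E}cole Polytechnique.
\item Faigle, U., and Kern, W. (1993). On some approximately balanced combinatorial cooperative games. \textit{Zeitschrift f\"{u}r Operations Research}, 38, 141--152.
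\item Kaneko, M., and Wooders, M. H. (1982). Cores of partitioning games. \textit{Mathematical Social Sciences}, 3, 313--327.
\item Kumabe, S., and Yoshida, Y. (2024). Lipschitz continuous allocations for optimization games. arXiv:2405.11889.
\item Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. \textit{Journal of Political Economy}, 91, 461--479.
\item N\'{u}\~{n}ez, M., and Rafels, C. (2002). The assignment game: the $\tau$-value. \textit{International Journal of Game Theory}, 31, 411--422.
\item Owen, G. (1977). Values of games with a priori unions. In \textit{Mathematical Economics and Game Theory}, Springer, 76--88.
\item Quint, T. (1991). The core of an $m$-sided assignment game. \textit{Games and Economic Behavior}, 3, 487--503.
\item Shapley, L. S., and Shubik, M. (1971). The assignment game I: The core. \textit{International Journal of Game Theory}, 1, 111--130.
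\item Thompson, G. L. (1981). Auctions and market games. In \textit{Essays in Game Theory and Mathematical Economics in Honor of Oskar Morgenstern}, Bibliographisches Institut, Mannheim.
\item Trudeau, C. (2018). From the bankruptcy problem and its Concede-and-Divide solution to the assignment problem and its Fair Division solution. \textit{Games and Economic Behavior}, 108, 225--238.
\item Vazirani, V. V. (2022). The general graph matching game: Approximate core. \textit{Games and Economic Behavior}, 132, 478--486.
\item Wiese, H. (2007). Measuring the power of parties within government coalitions. \textit{International Game Theory Review}, 9, 307--322.
\end{list}

\end{document}
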